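\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\Sig}[1]{\Sigma^p_{#1}}
\newcommand{\Pip}[1]{\Pi^p_{#1}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\PP}{\mathrm{PP}}
\newcommand{\BPP}{\mathrm{BPP}}
\newcommand{\Cn}{\mathit{Cn}}
\newcommand{\cons}{\mathit{cons}}
\newcommand{\just}{\mathit{just}}
\newcommand{\views}{\mathit{views}}
\newcommand{\mult}{\mathit{mult}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Pol}{\mathcal{P}}

\title{Removing Duplicate Extensions from Default Theories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, we ask whether the duplicate extensions of a
propositional default theory can be removed. Two extensions are
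duplicates if they have the same consequences over a given set of
variables. The resulting theory may use new variables and take any time
to compute, but must have polynomial size. For Reiter, justified,
constrained and rational default logic, we prove that removal is
impossible unless $\Pip2\subseteq\Sig2/\poly$, in which case the
polynomial hierarchy collapses. With the same proviso, a bound $k$ on
the number of copies cannot even be lowered to $(1-1/\poly(m))k$, where
$m$ is the number of defaults and $2\le k\le 2^{(1-\epsilon)m}$.
Conversely, the inclusion makes removal possible if the original theory
has extensions and the result is a constrained or rational theory. We
also prove that comparing the number of extensions up to duplicates with
a threshold is $\PP^{\Sig3}$-complete, and that approximating this
number is equivalent to $\Sig3$ under randomized Turing reductions.
\end{abstract}

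\section{Introduction}

Two different extensions of a default theory are {\em duplicates} with
respect to a set of variables $X$ if they are var-equivalent
\cite{LLM03}, that is, if they entail the same formulae over $X$.
Duplicates may appear whenever a theory contains auxiliary variables,
and in particular when it is the output of a translation. In an example
of Liberatore \cite{Lib07a}, the defaults $\frac{:a}{b}$ and
$\frac{:\neg a}{b}$ generate the single constrained extension $\Cn(b)$.
Their translation into Reiter default logic generates both
$\Cn(b\wedge a'\wedge b')$ and $\Cn(b\wedge\neg a'\wedge b')$, which
cannot be told apart on $\{a,b\}$.

The translations of Delgrande and Schaub \cite{DS05} are allowed to
create duplicates, while those of Janhunen \cite{Jan99} are not.
Liberatore \cite{Lib07a} called the two kinds {\em faithful} and {\em
bijective faithful}, and pointed out that the second is needed for
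counting and enumerating extensions. He gave several bijective
translations among the variants of default logic. He also proved that a
polynomial-time one from constrained or rational to Reiter or justified
default logic implies $\NP^{\NP}=\mathrm{UP}^{\NP}$, and remarked that a
collapse of the polynomial hierarchy would be better evidence against
its existence.

These works consider one pair of logics at a time. We ask whether
duplicates can be dealt with once and for all. Given a theory $T$ and a
set $X$, is there a theory of polynomial size that has exactly one
extension for each class of var-equivalent extensions of $T$? If so,
every faithful translation could be made bijective afterwards. If not,
can the duplicates at least be made fewer?

That var-equivalence is $\Pip2$-complete \cite{LLM03} does not answer
these questions. The new theory need not be computed efficiently, and it
may replace the auxiliary variables by unrelated ones. Moreover, the
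rule ``keep the second extension only if it is not var-equivalent to the
first'' is a $\Sig2$ condition, and default logics can express such
conditions.

We prove that both answers are negative unless
$\Pip2\subseteq\Sig2/\poly$. This holds already for theories whose
defaults all have the form $\frac{:v}{v}$, and already when each
extension has at most one duplicate. For theories with auxiliary
variables, the two notions of faithfulness are thus separated under the
assumption that the polynomial hierarchy is infinite. If the target is
constrained or rational default logic, the condition is exact for
theories having extensions. For these two targets we also show that no
condition is needed if the extensions do not relate the auxiliary
variables to those in $X$. Our results do not decide the case left open
by Liberatore, in which all variables of the original theory belong
to~$X$.

We then determine the complexity of counting extensions up to
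duplicates. The threshold problem is complete for $\PP^{\Sig3}$, one
quantifier above the hardest counting problem in \cite{Lib07a}. A
randomized algorithm with a $\Sig3$ oracle can approximate the count
within any factor $1+\delta$, while reaching the factor
$2^{m^{1-\epsilon}}$ on theories of $m$ defaults is already $\Sig3$-hard
under randomized reductions. Default logics differ here from disjunctive
logic programs, whose decision problems lie at the same level. Fichte
and Hecher \cite{FH19} showed that counting projected answer sets is
$\#{\cdot}\Sig2$-complete, so that a $\Sig2$ oracle suffices for
approximating their number. Table~\ref{table} collects the results.

Some of our tools come from the study of normal forms for equivalence
relations \cite{BG84}. Fortnow and Grochow \cite{FG11} identify two
strings when they differ by the witness of a UP problem. This is an
equivalence relation because the witness is unique.
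Lemma~\ref{polynomials} develops their idea into a construction whose
classes have at most $k$ elements whatever the number of witnesses is,
for $k$ up to exponential. Agrawal and Thierauf \cite{AT00} obtained
randomized normal forms of formulae from a learning algorithm
\cite{BCG96}, and we use their method for two upper bounds. Placing all
instances of a problem in a single theory is the usual way of proving
size bounds in knowledge representation \cite{CDLS00}.

\begin{table}[ht]
\begin{center}
\small
\begin{tabular}{l|c|c|}
Task $\downarrow$ \hfill Target $\rightarrow$
 & Reiter, justified & Constrained, rational\\
\hline
Removing duplicates & only if $(*)$ & if and only if $(*)$\\
From $k$ to $(1-1/\poly(m))k$ copies$^1$ & only if $(*)$ & only if $(*)$\\
Removing duplicates, separable theories & not studied & yes\\
\hline
\end{tabular}

\medskip
Polysize translations of theories having extensions;
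$(*)$ is $\Pip2\subseteq\Sig2/\poly$.

\bigskip
\begin{tabular}{l|c|c|}
Objects counted & Threshold problem & Approximation oracle\\
\hline
Reiter, justified extensions & in $\PP^{\NP}$ \cite{Lib07a}
 & $\Sig2$ suffices$^2$\\
Constrained, rational extensions & $\PP^{\Sig2}$-complete \cite{Lib07a}
 & $\Sig2$ suffices$^2$\\
Extensions up to duplicates & $\PP^{\Sig3}$-complete
 & $\Sig3$ suffices, $\Sig3$-hard$^3$\\
\hline
\end{tabular}

\medskip
Complexity of counting.
\end{center}
\caption{Summary of the results}
\label{table}
\footnotesize
$^1$ For $2\le k\le 2^{(1-\epsilon)m}$.\quad
$^2$ By Lemma~\ref{names} and \cite{Sto85}.\quad
$^3$ Under randomized reductions.
\end{table}

\section{Definitions}

\subsection{Default Logics}

We follow the operational definitions used in \cite{Lib07a}. A default
$d=\frac{\alpha:\beta}{\gamma}$ consists of three propositional
formulae: a precondition $\alpha$, omitted if it is $\top$, a
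justification $\just(d)=\beta$ and a consequence $\cons(d)=\gamma$. A
theory $T=\langle D,W\rangle$ consists of a finite set of defaults
$D=\{d_1,\ldots,d_m\}$ and a consistent formula $W$. We identify a truth
assignment with a string of bits and with a conjunction of literals.
Logarithms are in base two.

A sequence $\Pi$ of distinct defaults is a {\em process} if
$W\cup\cons(\Pi)$ is consistent and each precondition follows from $W$
and the consequences of the earlier defaults. It is {\em locally
successful} if each of its justifications is consistent with
$W\cup\cons(\Pi)$, and {\em globally successful} if
$W\cup\cons(\Pi)\cup\just(\Pi)$ is consistent. We call a default {\em
pending} if it is not in $\Pi$ and $W\cup\cons(\Pi)$ entails its
precondition. The four semantics select the following processes.

\begin{description}
\item[Reiter:] the locally successful ones in which no pending default
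has a justification consistent with $W\cup\cons(\Pi)$;
\item[Rational:] the globally successful ones in which no pending
default has a justification consistent with
$W\cup\cons(\Pi)\cup\just(\Pi)$;
\item[Justified:] the locally successful ones that no default prolongs
to a locally successful process;
\item[Constrained:] the globally successful ones that no default
prolongs to a globally successful process.
\end{description}

The extensions of $T$ are the sets $\Cn(W\cup\cons(\Pi))$ for the
selected processes $\Pi$. Conjoining each consequence to the
justification of its default yields a theory whose rational extensions
are the constrained extensions of the original one
\cite[Corollary~1]{Lib07a}.

A theory is {\em atomic} if each of its defaults is $\frac{:v}{v}$ for a
variable $v$. The four semantics agree on atomic theories: an extension
is obtained by adding to $W$ a maximal set of these variables that is
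consistent with it.

\subsection{Translations}

\begin{definition}[Views and Multiplicity]
The {\em view} of a formula or an extension on a set of variables $X$ is
the set of assignments to $X$ that extend to one of its models. We
denote by $\views(T,X)$ the set of the views of the extensions of $T$.
The {\em multiplicity} $\mult(T,X)$ is the largest number of extensions
of $T$ that share a view.
\end{definition}

Two extensions are var-equivalent on $X$ exactly when their views are
equal \cite{LLM03}.

\begin{definition}[Translation]
A {\em translation} maps each pair $(T,X)$ of a given class to a theory
$T'$ such that $\views(T',X)=\views(T,X)$, where $T$ is evaluated in a
source semantics and $T'$ in a target semantics. It is {\em polysize} if
the size of $T'$ is polynomial in that of $(T,X)$. It {\em removes
duplicates} if $\mult(T',X)\le1$ always holds.
\end{definition}

A pair $(T,X)$ can be regarded as a theory whose extensions are those of
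$T$ with the variables outside $X$ forgotten. A translation is then
faithful in the sense of \cite{Lib07a}, and it removes duplicates if and
only if it is bijective faithful.

For $s\in\{0,1\}^m$, let $E_s=W\wedge\bigwedge_{s_j=1}\cons(d_j)$. The
{\em name} of an extension $E$ is the string $s$ such that $s_j=1$
exactly when $E\models\cons(d_j)$. Since $E=\Cn(E_s)$, different
extensions have different names. A {\em leader} is a name that is
lexicographically least among those of the extensions with the same
view. There is one leader for each view.

\begin{lemma}
\label{names}
In each of the four semantics, checking whether $s$ is the name of an
extension of $T$ is in $\Sig2$, and checking whether it is a leader of
$(T,X)$ is in $\Pip3$.
\end{lemma}

\begin{proof}
For the first problem we guess a sequence $\Pi$. Polynomially many
satisfiability tests decide whether $\Pi$ is a selected process and
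whether its extension has name $s$. Equality of the views of $E_s$ and
$E_{s'}$ is in $\Pip2$, as it means that $E_s\wedge x$ and
$E_{s'}\wedge x$ are equisatisfiable for every assignment $x$ to $X$. A
string $s$ is a leader if it is a name and every $s'<s$ either is not a
name or has a different view. This condition is in
$\mathrm{coNP}^{\Sig2}=\Pip3$.
\end{proof}

\subsection{Complexity}

A randomized algorithm {\em approximates} a function $f$ within a factor
$\alpha$ if its output is between $f/\alpha$ and $\alpha f$ with
probability at least $3/4$. This probability can be increased by taking
the median of several runs. We use the following known results.

\begin{description}
\item[Collapse \cite{Yap83}.] If $\Pip{j}\subseteq\Sig{j}/\poly$ for
some $j\ge1$, the polynomial hierarchy collapses to $\Sig{j+2}$.

\item[Isolation \cite{VV86}.] There is a polynomial-time predicate
$H(\rho,w)$ with the following property. For $A\subseteq\{0,1\}^q$, let
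$A[\rho]=\{w\in A\mid H(\rho,w)\}$. If $A$ is not empty and $\rho$ is a
random string of a suitable length polynomial in $q$, then
$|A[\rho]|=1$ with probability at least $1/(16q)$.

\item[Approximate counting \cite{Sto85}.] Let $S_z$ be sets of strings
of length polynomial in $|z|$ such that ``$s\in S_z$'' is in $\Sig{j}$,
with $j\ge1$. Then $|S_z|$ can be approximated within $1+\delta$ in time
polynomial in $|z|$ and $1/\delta$ with a $\Sig{j}$ oracle.

\item[Sampling \cite{BGP00}.] Let a circuit with gates for an oracle $O$
accept a nonempty set. There is a randomized algorithm with oracle
$\NP^O$, running in time polynomial in the size of the circuit and in
$\lambda$, that fails with probability at most $2^{-\lambda}$ and
otherwise returns a uniformly distributed element of the set.

\item[Finite fields \cite{Sho90,Ber70}.] The field of $2^q$ elements can
be constructed, and the roots of a nonzero univariate polynomial over it
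can be listed, in deterministic time polynomial in $q$ and the degree.

\item[Counting classes \cite{Wag86,Tor91}.] Deciding whether at least
$K$ assignments to $Z$ satisfy $\exists U\forall V\exists Y.F$, with $K$
in binary, is many-one complete for
$\mathsf{C}\exists\forall\exists\mathrm{P}=\PP^{\Sig3}$.
\end{description}

Approximate counting and sampling are stated in relativized form. We say
that $\rho_1,\ldots,\rho_t$ {\em isolate} a family of sets if each
nonempty set $A$ of the family has $|A[\rho_j]|=1$ for some $j$. By the
union bound, $t=16q(n+4)$ random strings isolate any given family of
$2^n$ subsets of $\{0,1\}^q$ with probability at least
$1-2^ne^{-(n+4)}>0.98$.

\section{Preliminary Results}

All our lower bounds are obtained by describing a family of sets and
turning it into a theory. Each set is specified by a {\em tag} $z$,
which remains visible, and an {\em index} $i$, which does not.

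\begin{lemma}
\label{atomic}
Let $I(i)$ and $C(z,i,x,y)$ be circuits, where $I$ is satisfiable and
$z$ and $i$ have total length $\ell$. Let
$B(z,i)=\{x\mid\forall y.C(z,i,x,y)\}$. One can build in polynomial time
an atomic theory $T$ with $\ell+\lceil\log(\ell+1)\rceil$ defaults and
sets of variables $Z\subseteq X$ such that:
\begin{enumerate}
\item $T$ has a different extension $E(z,i)$ for each pair $(z,i)$ such
that $I(i)$ is true, and no other extension;
\item $E(z,i)$ entails the assignment $z$ to $Z$;
\item $E(z,i)$ and $E(z',i')$ have the same view on $X$ if and only if
$z=z'$ and $B(z,i)=B(z',i')$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use sets of variables $Z$, $J$, $X_0$, $Y$ for the four arguments of
$C$, a set $L$ of $\lceil\log(\ell+1)\rceil$ variables, and a variable
$e$. With the help of a new variable for each gate, the formula $W$
states that:
\begin{itemize}
\item $I(J)$ is true;
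\item $L$ is the number of false variables of $Z\cup J$, in binary;
\item if $e$ is true then $C(Z,J,X_0,Y)$ is false.
\end{itemize}
The defaults are $\frac{:v}{v}$ for $v\in Z\cup J\cup L$, and
$X=Z\cup X_0\cup\{e\}$.

Since $e$ can be false, exactly one assignment to $Z\cup J\cup L$ is
consistent with $W$ for each pair $(z,i)$ with $I(i)$ true, and no other
is. These assignments form a Berger code \cite{Ber61}, and their sets of
true variables are pairwise incomparable. Indeed, the values of
$Z\cup J$ determine those of $L$, and making more variables of $Z\cup J$
true decreases the number $L$, which turns some bit of $L$ from true to
false.

The maximal subsets of $Z\cup J\cup L$ consistent with $W$ are therefore
these sets of true variables, and each of them entails its whole
assignment together with $W$. This proves the first two claims. The view
of $E(z,i)$ consists of the triples $(z,x,e)$ in which $e$ is false or
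$x\notin B(z,i)$. It determines and is determined by $z$ and $B(z,i)$.
\end{proof}

To apply the lemma it is enough to describe ``$x\in B(z,i)$'' by a coNP
condition, from which the circuit $C$ is obtained in polynomial time.

We now define a family that has many different members when a set $A$ of
witnesses is empty, and few when $A$ is a singleton. The direction is
important. A large number of extensions can be certified
nondeterministically, and this will certify that no witness exists.

We identify $\{0,1\}^q$ with the field $\F$ of $2^q$ elements. Given
$k\ge1$, we read each integer $0\le i<k2^q$ as a polynomial over $\F$.
Its coefficients are the digits of $i$ in base $2^q$, the least
significant digit being the constant term. Let $\Pol_k$ be the set of
these polynomials. They have $k$ possible nonconstant parts, each
occurring with all $2^q$ constant terms. For $A\subseteq\F$ and
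$P\in\Pol_k$, we define
\[
B_A(P)=\{P\}\cup\{Q\in\Pol_k\mid Q(w)=P(w)\mbox{ for some }w\in A\}.
\]

\begin{lemma}
\label{polynomials}
The function $B_A$ on $\Pol_k$ has the following properties:
\begin{enumerate}
\item for every $A$, it takes each of its values at most $k$ times;
\item if $A=\emptyset$, it takes $k2^q$ different values;
\item if $|A|=1$, it takes $2^q$ different values;
\item if $A$ is given by a coNP condition, then ``$Q\in B_A(P)$'' is a
coNP condition, with $k$ written in binary.
\end{enumerate}
\end{lemma}

\begin{proof}
If $P-P'$ is a nonzero constant, then $P'$ belongs to $B_A(P')$ but not
to $B_A(P)$. Polynomials with the same image have therefore different
nonconstant parts, and there are at most $k$ of them.

If $A=\emptyset$ then $B_A(P)=\{P\}$. If $A=\{w\}$ then $B_A(P)$ is the
set of all $Q\in\Pol_k$ with $Q(w)=P(w)$. All $2^q$ values of $P(w)$
occur because the constant term is arbitrary.

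Finally, a polynomial $Q\neq P$ of $\Pol_k$ is in $B_A(P)$ if and only
if a root of $P-Q$ is in $A$. The degree of $P-Q$ is at most
$\lceil\log k\rceil$, and its roots can be listed in polynomial time. A
disjunction of polynomially many coNP conditions is in coNP.
\end{proof}

\section{Polysize Translations}

In this section we prove that the multiplicity cannot be appreciably
reduced unless $\Pip2\subseteq\Sig2/\poly$. We then give two
translations into constrained and rational default logic that remove
duplicates. The first assumes this inclusion, and the second restricts
the theory to be translated.

\subsection{From a Multiplicity to a Smaller One}

The proof does not try to match the extensions of a theory with those of
its translation. It only counts the extensions of the translation that
entail a given tag. If the tag has no witness, there are $k2^q$ views
and at least as many extensions. If it has one witness, there are $2^q$
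views, and a smaller multiplicity leaves fewer than $k2^q$ extensions.
The two cases are told apart by hashing, as in the set size protocol of
Goldwasser and Sipser \cite{GS86}.

\begin{theorem}
\label{lower}
Let $0<\epsilon<1$, let $p$ be a polynomial with positive integer
coefficients, and let $k$ and $k'$ be functions with positive integer
values such that, for all large $m$,
\[
k(m)\le2^{(1-\epsilon)m}
\qquad\mbox{and}\qquad
k'(m)\le\Bigl(1-\frac1{p(m)}\Bigr)k(m).
\]
Assume that a polysize translation into one of the four semantics maps
every $(T,X)$, where $T$ is atomic with $m$ defaults and
$\mult(T,X)\le k(m)$, to a theory $T'$ with $\mult(T',X)\le k'(m)$. Then
$\Pip2\subseteq\Sig2/\poly$.
\end{theorem}

\begin{proof}
Let $\mathcal L\in\Pip2$. There are sets $A_u\subseteq\{0,1\}^q$, with
$q\ge1$ polynomial in $|u|$ and ``$w\in A_u$'' in coNP, such that
$u\in\mathcal L$ if and only if $A_u=\emptyset$. We fix a large length
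$n$ and construct the advice for the strings $u$ of this length.

\begin{description}
\item[The theory.] The tags are all pairs $z=(u,\rho)$, where $|u|=n$
and $\rho$ is a string for the isolation predicate. We write $A_z$ for
$A_u[\rho]$. Let
\[
\ell=\lceil2(|z|+q)/\epsilon\rceil,\qquad
m=\ell+\lceil\log(\ell+1)\rceil,\qquad
k=k(m),\qquad N=k2^q.
\]
For large $n$ we have $\log k\le(1-\epsilon/2)\ell$, and therefore
$N\le2^{\ell-|z|}$. We take as indices the strings of $\ell-|z|$ bits
that represent an integer less than $N$, that is, the polynomials
$P\in\Pol_k$.

We apply Lemma~\ref{atomic} with $B(z,P)=B_{A_z}(P)$, which is possible
by the last claim of Lemma~\ref{polynomials}. The result is a pair
$(T_n,X)$ of size polynomial in $n$, where $T_n$ is atomic and has $m$
defaults. By the first claim of Lemma~\ref{polynomials},
$\mult(T_n,X)\le k$. This holds even though many sets $A_z$ may have
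more than one element. Let $T_n'$ be the translation of $(T_n,X)$.

\item[The gap.] Let $S_z$ be the set of the names of the extensions of
$T_n'$ that entail $z$. These names have polynomial length. Given
$T_n'$, membership in $S_z$ is in $\Sig2$ by Lemma~\ref{names}.

Since $Z\subseteq X$, whether an extension entails $z$ depends only on
its view. The extensions named in $S_z$ have therefore exactly the views
of the extensions $E(z,P)$ of $T_n$. Each of these views occurs at least
once and at most $k'(m)$ times. By Lemma~\ref{polynomials}:
\begin{align*}
A_z=\emptyset&\quad\mbox{implies}\quad|S_z|\ge N,\\
|A_z|=1&\quad\mbox{implies}\quad|S_z|\le k'(m)2^q\le(1-1/p(m))N.
\end{align*}

\item[The hash function.] Let $\lambda=|z|+1$, $r=(2\lambda+1)p(m)$ and
$g=\lfloor r\log N\rfloor-\lambda$. Let $h$ be a random affine map over
the two-element field from $r$-tuples of strings of the length of a name
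to $\{0,1\}^g$. The number of tuples in $S_z^r$ that $h$ maps to zero
has mean $\mu=|S_z|^r/2^g$. By pairwise independence its variance is at
most $\mu$. It is thus zero with probability at most $1/\mu$, and
nonzero with probability at most $\mu$.

If $A_z=\emptyset$ then $\mu\ge2^\lambda$. If $|A_z|=1$ then
$\mu\le e^{-(2\lambda+1)}2^{\lambda+1}\le2^{-\lambda}$. There are only
$2^{\lambda-1}$ tags. We can therefore fix $h$ so that $0\in h(S_z^r)$
whenever $A_z=\emptyset$, and $0\notin h(S_z^r)$ whenever $|A_z|=1$.

\item[The advice.] We fix $t=16q(n+4)$ strings $\rho_1,\ldots,\rho_t$
that isolate the sets $A_u$ with $|u|=n$. The advice consists of these
strings, $T_n'$, $Z$, $r$ and $h$. If $A_u$ is empty, so are all the
sets $A_u[\rho_j]$. Otherwise, one of them is a singleton. As a result,
\[
u\in\mathcal L\quad\mbox{iff}\quad
0\in h\bigl(S_{(u,\rho_j)}^r\bigr)\mbox{ for every }j=1,\ldots,t.
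\]
\end{description}

The last condition is checked by guessing $rt$ strings, evaluating $h$,
and verifying $rt$ conditions in $\Sig2$. Hence
$\mathcal L\in\Sig2/\poly$.
\end{proof}

A theory of $m$ defaults has at most $2^m$ extensions, so that the
exponent in the bound on $k$ is nearly the largest possible. At the
other end of the range, the theorem shows that every additional copy
increases succinctness.

\begin{corollary}
\label{constant}
Let $c\ge1$ be an integer. Unless $\Pip2\subseteq\Sig2/\poly$, no
polysize translation maps the atomic theories of multiplicity at most
$c+1$ to theories of multiplicity at most $c$, in any of the four
semantics. In particular, if a polysize translation removes duplicates
from the atomic theories of multiplicity at most two, the polynomial
hierarchy collapses to $\Sig4$.
\end{corollary}

\subsection{From Arbitrary Theories to Constrained and Rational}

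For the converse, we need a theory having one extension for each element
of a $\Sig2$ set. We combine two devices of Liberatore
\cite{Lib07a,Lib07b}. The existential witness is kept in the
justifications, where it does not affect the extension, and all
unsuccessful guesses are sent to one known extension.

\begin{lemma}
\label{compile}
Let $G(S,U,V)$ and $\Phi(S,Y)$ be formulae, where $S$, $U$, $V$, $Y$ are
disjoint sets of variables. Let $R=\{s\mid\exists U\forall V.G(s,U,V)\}$,
and assume that $\Phi(s,Y)$ is consistent for every $s\in R$. Given
$s_0\in R$, one can build in polynomial time a theory whose constrained
extensions are in bijection with $R$, the extension associated to $s$
being var-equivalent to $\Phi(s,Y)$ on $Y$. The same holds for rational
extensions.
\end{lemma}

\begin{proof}
Let $G'=G\wedge(S\neq s_0)$, and let $a$ and $b$ be new variables. The
background theory is
\[
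W'=(b\rightarrow\Phi(S,Y))\wedge(\neg b\rightarrow\Phi(s_0,Y)).
\]
There is a default $\frac{:l}{b\rightarrow l}$ for each literal $l$ over
$S$ and a default $\frac{:l}{a\rightarrow l}$ for each literal $l$ over
$U$. We call these the literal defaults. The remaining two are
\[
d_+=\frac{(a\wedge b)\rightarrow G':\top}{\neg a\wedge b},
\qquad
d_-=\frac{:\top}{\neg a\wedge\neg b}.
\]

Let $\Pi$ be a constrained process, and consider a model of
$W'\cup\cons(\Pi)\cup\just(\Pi)$. A literal default is in $\Pi$ if its
literal is true in this model, by maximality, and is not in $\Pi$
otherwise. The literal defaults of $\Pi$ thus describe complete
assignments $s$ and $u$. The defaults $d_+$ and $d_-$ cannot both be
in~$\Pi$.

\begin{description}
\item[$\Pi$ does not contain $d_+$.] The assignments $s$ and $u$, the
literals $\neg a$ and $\neg b$, and a model of $\Phi(s_0,Y)$ together
satisfy $W'$ and all justifications and consequences of $\Pi$ and $d_-$.
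By maximality, $d_-\in\Pi$. Its consequence entails those of all literal
defaults. The extension is $\Cn(\Phi(s_0,Y)\wedge\neg a\wedge\neg b)$,
regardless of $s$ and $u$.

\item[$\Pi$ contains $d_+$.] The extension is
$\Cn(\Phi(s,Y)\wedge s\wedge\neg a\wedge b)$, regardless of $u$. In
particular, $\Phi(s,Y)$ is consistent. Only literal defaults precede
$d_+$, and therefore
\[
W'\wedge(b\rightarrow s)\wedge(a\rightarrow u)\models
(a\wedge b)\rightarrow G'.
\]
Setting $a$ and $b$ to true gives $\Phi(s,Y)\models G'(s,u,V)$. These
two formulae share no variable, so that the second is valid. Hence
$s\in R\setminus\{s_0\}$.
\end{description}

Conversely, the literal defaults of any $s$ and $u$ followed by $d_-$
form a constrained process. If $s\in R\setminus\{s_0\}$ and $G(s,u,V)$
is valid, so do the literal defaults of $s$ and $u$ followed by $d_+$.
The extensions obtained for different elements of $R$ contradict each
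other, and are therefore different. The rational case follows by
conjoining consequences to justifications.
\end{proof}

\begin{theorem}
\label{exactly}
Let the source be any of the four semantics, and the target be
constrained or rational default logic. A polysize translation that
removes duplicates from all theories having extensions exists if and
only if $\Pip2\subseteq\Sig2/\poly$.
\end{theorem}

\begin{proof}
Atomic theories have extensions, so that the condition is necessary by
Corollary~\ref{constant}.

Assume that $\Pip2\subseteq\Sig2/\poly$. Adding an existential
quantifier gives $\Sig3\subseteq\Sig2/\poly$. Taking complements gives
$\Pip3\subseteq\Pip2/\poly\subseteq\Sig2/\poly$. By Lemma~\ref{names},
leaders are then recognized in $\Sig2/\poly$. Fixing $(T,X)$ and the
advice, we obtain a formula $G$ of polynomial size such that $s$ is a
leader if and only if $\exists U\forall V.G(s,U,V)$.

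We apply Lemma~\ref{compile} to $G$, an arbitrary leader $s_0$, and
$\Phi=W\wedge\bigwedge_j(s_j\rightarrow\cons(d_j))$, where $Y$ contains
$X$ and the variables of $T$. Since $\Phi(s,Y)$ is equivalent to $E_s$,
the result has exactly one extension for each view of $T$.
\end{proof}

\subsection{From Separable Theories to Constrained and Rational}

A pair $(T,X)$ is {\em separable} if each extension of $T$ is equivalent
to the conjunction of a formula over $X$ and a formula over the other
variables. The translated theory in the introduction is an example.
Duplicates can be removed from such theories without any assumption on
complexity classes.

Instead of choosing one extension for each view, we give the view a new
description. The next lemma is the normal form of Agrawal and Thierauf
\cite{AT00}, based on the halving algorithm of Bshouty et
al.~\cite{BCG96}. We include the proof because we need a relativized
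version that works for all inputs at once. A circuit $M(s,x)$ is
regarded as a matrix whose row $s$ is the function $x\mapsto M(s,x)$.

\begin{lemma}
\label{normal}
Let $M(s,x)$ be a circuit with gates for an oracle $O$, where $|s|=m$
and $|x|=n$. There is a deterministic polynomial-time algorithm with
oracle $\NP^O$ that computes from $M$, $s$ and a string $\sigma$ of
polynomial length a list $\nu_\sigma(s)$ of $r=O(m+n)$ strings of
length $m$, such that:
\begin{enumerate}
\item if rows $s$ and $s'$ are equal, then
$\nu_\sigma(s)=\nu_\sigma(s')$;
\item with probability at least $0.99$ over $\sigma$, every row $s$ is
the pointwise majority of the rows listed in $\nu_\sigma(s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The algorithm maintains a list of pairs $(x,M(s,x))$, initially empty.
Let $\Gamma$ be the set of the strings whose rows agree with this list;
it always contains $s$. In each round, the algorithm samples an odd
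number $r$ of elements of $\Gamma$, using a new part of $\sigma$ as
random bits. If the majority of their rows is row $s$, it outputs them.
Otherwise, it finds the least $x$ on which the two differ and adds
$(x,M(s,x))$ to the list. It outputs a fixed list if the sampler fails
or $3m+1$ rounds pass without success. All steps take polynomial time
with the oracle. Their outcomes depend on $s$ only through its row,
which proves the first claim.

Fix $s$ and a round. By Hoeffding's inequality, except with probability
$2^ne^{-r/8}+r2^{-\lambda}$, sampling succeeds and the majority is
correct on every $x$ on which more than $3/4$ of $\Gamma$ agrees with
row $s$. In this case, a round that does not stop multiplies $|\Gamma|$
by at most $3/4$. This cannot happen $3m+1$ times, since
$1\le|\Gamma|\le2^m$. For suitable $r$ and $\lambda$ in $O(m+n)$, the
total error over the $2^m$ strings and $3m+1$ rounds is at most $0.01$.
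\end{proof}

We call $\sigma$ {\em good} if the event in the second claim occurs. In
this case, $\nu_\sigma(s)=\nu_\sigma(s')$ if and only if rows $s$ and
$s'$ are equal.

\begin{theorem}
\label{separable}
From each of the four semantics into constrained or rational default
logic, there is a polysize translation that removes duplicates from the
separable pairs $(T,X)$ in which $T$ has extensions.
\end{theorem}

\begin{proof}
Let $x$ range over the assignments to $X$, and $y$ over those to the
other variables of $T$. Let $M((s,y),x)$ be the value of $E_s$ on $x$
and $y$. This circuit needs no oracle. If $s$ is a name and
$E_s\wedge y$ is consistent, separability implies that row $(s,y)$ is
the characteristic function of the view of $E_s$.

Fix a good $\sigma$, and let $R$ be the set of the lists
$\nu_\sigma(s,y)$ for all such $s$ and $y$. It contains exactly one list
for each view. Membership in $R$ is in $\NP^{\NP}=\Sig2$, and is thus
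expressed by $\exists U\forall V.G$ for some $G$ of polynomial size. Let
$\Phi$ state, with a new variable for each gate, that the majority of
the rows listed in $S$ is true on $X$. For a list in $R$, the view of
$\Phi$ on $X$ is the nonempty view that the list represents. The claim
follows from Lemma~\ref{compile}.
\end{proof}

\section{Counting Views}

If duplicates cannot be removed, views have to be counted directly. The
results of this section hold for each of the four semantics.

\subsection{Exact Counting}

The hardness proof is based on a family of sets that may or may not
contain the empty set. Deciding which is the case is $\Sig3$-hard. We
pad the family so that the number of its nonempty members is known in
advance.

\begin{theorem}
\label{counting}
Deciding whether $|\views(T,X)|\ge K$, with $K$ in binary, is
$\PP^{\Sig3}$-complete under many-one reductions. Hardness holds for
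atomic theories.
\end{theorem}

\begin{proof}
The number of views is the number of leaders, which are recognized with
a $\Sig3$ oracle by Lemma~\ref{names}. This proves membership.

Given a formula $F(Z,U,V,Y)$, let
$A_{z,u}=\{v\mid\forall y.\neg F(z,u,v,y)\}$. An assignment $z$
satisfies $\exists U\forall V\exists Y.F$ if and only if $A_{z,u}$ is
empty for some $u$. We use the assignments $z$ as tags. The indices are
the pairs $(u,\theta)$, where $\theta$ is either an assignment to $V$ or
a special symbol $*$. The sets are
\begin{align*}
B(z,(u,\theta))&=\{u\}\times
  \bigl(\{\theta\}\cup\{v\in A_{z,u}\mid v<\theta\}\bigr)
  \qquad\mbox{for }\theta\neq*,\\
B(z,(u,*))&=\{u\}\times A_{z,u}.
\end{align*}
Membership in them is in coNP. Let $(T,X)$ be given by
Lemma~\ref{atomic}.

Fix $z$. A set of the first kind is nonempty and determines both $u$ and
$\theta$, the latter being the greatest of its second components. There
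are therefore $2^{|U|+|V|}$ different such sets. If $A_{z,u}$ is not
empty, $B(z,(u,*))$ is the one with $\theta=\max A_{z,u}$. Otherwise it
is the empty set, whatever $u$ is. Summing over the tags,
\[
|\views(T,X)|=2^{|Z|+|U|+|V|}+
|\{z\mid\exists U\forall V\exists Y.F(z,U,V,Y)\}|.
\]
Adding $2^{|Z|+|U|+|V|}$ to the threshold completes the reduction.
\end{proof}

\subsection{Approximate Counting}

All classes $\PP^{\Sig{j}}$ are contained in $\mathrm{P}^{\PP}$
\cite{Tod91}, so that Theorem~\ref{counting} does not distinguish views
from extensions under Turing reductions. Approximate counting does,
unless the polynomial hierarchy collapses. By Lemma~\ref{names}, the
number of extensions can be approximated with a $\Sig2$ oracle, and the
number of leaders with a $\Sig4$ oracle. The right level for views is
the one in between.

\begin{theorem}
\label{approx-upper}
The number $|\views(T,X)|$ can be approximated within $1+\delta$ by a
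randomized algorithm with a $\Sig3$ oracle, in time polynomial in the
size of $(T,X)$ and in $1/\delta$.
\end{theorem}

\begin{proof}
Let $M(s,x)$ be true if $E_s\wedge x$ is satisfiable. This is a circuit
with a gate for satisfiability, and its row $s$ describes the view of
$E_s$. The function $\nu_\sigma$ of Lemma~\ref{normal} is computable in
polynomial time with a $\Sig2$ oracle. We choose $\sigma$ at random and
consider the set of the lists $\nu_\sigma(s)$ such that $s$ is the name
of an extension. Membership in this set is in $\NP^{\Sig2}=\Sig3$, so
that its size can be approximated with a $\Sig3$ oracle, with
probability $0.99$. If $\sigma$ is good, this size is the number of
views.
\end{proof}

The matching lower bound uses Lemma~\ref{polynomials} with an
exponential value of $k$. A single tag without witnesses then
contributes more views than all tags together would if each had a
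witness.

\begin{theorem}
\label{approx-lower}
Let $0<\epsilon<1$ and let $O$ be any oracle. If a randomized
polynomial-time algorithm with oracle $O$ approximates $|\views(T,X)|$
within $2^{m^{1-\epsilon}}$ on atomic theories of $m$ defaults, then
$\Sig3\subseteq\BPP^O$.
\end{theorem}

\begin{proof}
Consider a formula $\exists U\forall V\exists Y.F$, where we can assume
$|U|=|V|=q\ge1$. It is valid if and only if one of the sets
$A_u=\{v\mid\forall y.\neg F(u,v,y)\}$ is empty. Let
\[
t=16q(q+4),\qquad
\kappa=(25t)^{\lceil1/\epsilon\rceil},\qquad
k=2^\kappa,\qquad N=k2^q.
\]
We choose $\rho_1,\ldots,\rho_t$ at random. They isolate the sets $A_u$
with probability at least $0.98$. We apply Lemma~\ref{atomic} with the
assignments $u$ as tags, the tuples of $\Pol_k^t$ as indices, and
\[
B(u,(P_1,\ldots,P_t))=\bigcup_{j=1}^t\{j\}\times B_{A_u[\rho_j]}(P_j).
\]
By Lemma~\ref{polynomials}, this takes polynomial time.

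The number of views with tag $u$ is the product over $j$ of the number
of values of $B_{A_u[\rho_j]}$. Each factor is at most $N$. It is $N$ if
$A_u[\rho_j]$ is empty and $N/k$ if it is a singleton. If the formula is
valid, there are thus at least $N^t$ views. If it is not valid and
isolation succeeds, there are at most $2^qN^t/k\le2^{-\kappa/2}N^t$.

Tags and indices have total length $q+t(\kappa+q)\le3t\kappa$, so that
the theory has $m\le6t\kappa$ defaults. Since $\kappa^\epsilon\ge25t$,
we have
\[
m^{1-\epsilon}\le6t\kappa^{1-\epsilon}<\kappa/4.
\]
A correct approximation is therefore greater than $2^{-\kappa/4}N^t$ in
the first case and smaller in the second. Comparing it with this number
decides validity with error at most $0.02+0.25<1/3$.
\end{proof}

Since $\BPP^{\Sig2}\subseteq\mathrm{P}^{\Sig2}/\poly\subseteq
\Pip3/\poly$, taking $O\in\Sig2$ gives $\Sig3\subseteq\Pip3/\poly$, and
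hence the following corollary.

\begin{corollary}
Let $0<\epsilon<1$. Unless the polynomial hierarchy collapses, no
randomized polynomial-time algorithm with a $\Sig2$ oracle approximates
the number of views of atomic theories of $m$ defaults within
$2^{m^{1-\epsilon}}$.
\end{corollary}

\section{Conclusions}

We have shown that duplicates contribute to the succinctness of default
logics. Unless the polynomial hierarchy collapses, some families of
views have small theories when each view may be generated twice, but not
when it must be generated once. The same gap occurs between any two
consecutive constant multiplicities. There is then no general polysize
method for making a faithful translation bijective. A method of this
kind has to exploit the form of the translated theories, as
Theorem~\ref{separable} does.

The lower bound uses little about the target semantics. It only requires
that extensions have unique names of polynomial length, and that the
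names of those entailing a given conjunction of literals can be
recognized in $\Sig2$. It therefore applies to any other nonmonotonic
logic with these properties.

The two positive translations keep an existential witness in the
justifications, which relies on the global consistency check. We have
not proved their analogues for Reiter and justified default logic, for
which Theorem~\ref{lower} gives only a necessary condition.

\end{document}
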